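# Differential Privacy on Trusted Processors That Can Be Rolled Back

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted processor lets an untrusted data collector obtain the accuracy of the global model of differential privacy, provided that the processor never returns to an earlier state. We ask what remains when the collector can restore checkpoints taken during data collection, submit records of its own, and see $Q$ outputs in total.

For $n$ users with records from a domain of size $m$, we show that every algorithm that stays private for $Q=O(mn^3)$ can be simulated in the local model, although the collector never sees the processor's memory. Some dependence on $m$ is necessary. We then determine, up to logarithmic factors and as a function of $Q$, the optimal error for histograms, distinct elements and heavy hitters over very large domains. The advantage over the local model disappears at about $n$, $n^2$ and $n^3$ outputs, respectively. For heavy hitters the optimal error includes a term $\sqrt n\,Q^{1/6}$, attained by an algorithm that is polynomially more accurate than both composition and local privacy.

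## 1 Introduction

Organizations that gather data from users would like to analyze it without being trusted with it. Differential privacy [12] is the standard way to limit what an analysis reveals.

**Definition 1.1.** Random variables $Y,Y'$ are *$(\epsilon,\delta)$-close* if $\Pr[Y\in S]\le e^\epsilon\Pr[Y'\in S]+\delta$ for every event $S$, and vice versa. An algorithm is *$(\epsilon,\delta)$-differentially private* (DP) if its outputs on any two databases that differ in one record are $(\epsilon,\delta)$-close.

In the global model a trusted curator runs such an algorithm. The local model has no curator and is far less accurate.

**Definition 1.2.** In an *$\epsilon$-local protocol* a server visits the users in order. Each user answers once, by applying an $(\epsilon,0)$-DP algorithm to her record. The server chooses this algorithm, and the final output, from public coins and earlier answers.

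Allen et al. [1] proposed to replace the curator by a trusted execution environment (TEE) on the collector's machine. They designed algorithms for distinct elements, histograms and heavy hitters in this setting. Their privacy budget is a variable inside the TEE. It is safe from replay because the keys vanish when the TEE exits, so a restart requires going back to the users.

A long collection must survive crashes, however, and so it must write encrypted checkpoints. The collector can then restore an old checkpoint, continue from it with fake users, and obtain another output. Fixing the noise at launch does not help, since the difference of two outputs cancels it. Redrawing the noise lets the collector average it away.

Two defenses are immediate. If restarts are limited so that at most $Q$ outputs are seen, one can multiply the noise by $\sqrt Q$ and appeal to composition. One can also run a local protocol inside the TEE, which makes the TEE pointless. But the TEE still has secret memory and secret keys, and it could use them to do something better. This raises the following question:

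*How much more accurate than the local model can a trusted processor be if the collector can roll it back?*

Our contributions are as follows.

- We define *rollback privacy* (Definition 3.1). It is global DP when $Q=1$.
- We prove that $O(mn^3)$ outputs reduce every rollback-private algorithm to a local protocol (Theorem 3.1). Over huge domains this fails: a secret key can preserve an advantage against almost exponentially many outputs (Theorem A.1).
- We find the optimal error for the three problems of [1] (Theorems 4.1–4.3). For constant $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, and up to factors logarithmic in $n$ and $k$, it is as follows.

| Problem | Optimal error with $Q$ outputs | Error is local once |
|---|---|---|
| Histogram on $k$ types | $\min\{\sqrt Q,\ \sqrt n\}$ | $Q\approx n$ |
| Distinct elements | $\min\{\sqrt Q,\ n\}$ | $Q\approx n^2$ |
| Heavy hitters | $\min\{\sqrt Q,\ \sqrt n\,Q^{1/6},\ \sqrt{n\log m},\ n\}$ | $Q\approx n^3$, if $\log m\ge n$ |

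The lower bounds are unconditional and put no limit on the memory or running time of the TEE. The exponent $1/6$ measures how far a collector can *steer* noise that it cannot see, by keeping the checkpoints that look favorable.

**Related work.** Jin et al. [19] demonstrated rollback attacks on DP systems in TEEs and prevented them with a trusted state-continuity service; see also [14, 20]. We ask what algorithms can achieve without such a service.

The closest theorem is due to Amin, Joseph and Mao [2]: pure pan-privacy against two intrusions is equivalent to the local model of Definition 1.2. Their adversary reads the state, whereas ours sees only a bounded number of outputs. Resetting adversaries appear in cryptography [8], as does re-evaluation on chosen suffixes [17]. Dwork, Naor and Vadhan [13] bound the number of queries that a stateless curator can answer about a fixed database. The local error rates that we meet as $Q\to\infty$ are known from [3, 4, 9].

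Several ideas in the proofs have earlier sources. Theorem 3.1 is in the spirit of the dense model arguments of [23]. Biasing a process by sampling its continuations is familiar from coin flipping and tampering attacks [16, 22]. Lemma 4.1 uses the norm of [11] and the hybrids of [10]. Our heavy hitters algorithm combines thresholding of the items present [21] with remembered noise [15]. The matching lower bound combines packing [18] with an analogue of group privacy for local protocols [5].

## 2 Preliminaries

### 2.1 Data Collection in a Trusted Processor

Records lie in a finite set $X$ of size $m\ge2$, with a distinguished filler record $0$. An algorithm $\mathcal A$ draws an initial state $s_0$, which may contain secret keys. When user $t$ uploads $x_t$, it draws $s_t\sim\mathrm{Upd}_t(s_{t-1},x_t)$. We call $s_t$ a *child* of $s_{t-1}$ and say that it has *depth* $t$. After $n$ uploads the algorithm releases a sample of $\mathrm{Out}(s_n)$, denoted $\mathcal A(x)$. These steps are atomic. Throughout,
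$$\theta=e^\epsilon-e^{-\epsilon}.$$

### 2.2 Two Known Facts

**Fact 2.1** (Gaussian composition [6]). *Let $\epsilon\le1$, $\delta\le1/2$ and $\rho=3\sqrt{\ln(2/\delta)}/\epsilon$. Answering $r$ adaptively chosen queries of $\ell_2$-sensitivity $\sqrt2$, with independent $N(0,r\rho^2)$ noise in each coordinate, is $(\epsilon,\delta/2)$-DP.*

**Fact 2.2** (Burkholder [7]). *If $D_1,\dots,D_b$ are martingale differences and $y>0$, then*
$$y\,\Pr\Big[\big(\textstyle\sum_jD_j^2\big)^{1/2}>y\Big]\le3\,\mathbb E\big|\sum_jD_j\big|.$$

## 3 Rollback Privacy and the Local Model

The state $s_0$ is drawn once. The adversary holds an opaque checkpoint of every state created so far. In a *run* it selects a checkpoint, uploads records until depth $n$ is reached, and receives an output. Each step uses fresh coins, although an algorithm is free to fix its coins in advance by storing them in the state. The states thus form a tree. On at most one edge of this tree, the adversary may let a *victim* supply the record.

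**Definition 3.1.** An algorithm is *$(\epsilon,\delta,Q)$-rollback private* if, for every adversary making at most $Q$ runs and all $a,a'\in X$, the adversary's views when the victim holds $a$ and when she holds $a'$ are $(\epsilon,\delta)$-close.

Accuracy is required only of a single honest run. An upload returns nothing, so it can be postponed until the first run that needs it. We may therefore speak of creating children without spending runs.

*Remarks.* The adversary plays all other users and may fill any position, including the victim's. This is an open enrollment assumption, and it matters. If a certified roster forced the victim into every run, a sum with noise fixed at launch would be safe. The restriction to one edge models an upload that is bound to a particular state, so that delivering it again reproduces the same child.

Our attacks do not use memory access patterns, so the lower bounds also apply when these are visible, as in [1]. Our algorithms can be carried out by scanning the whole state. We state them with exact Gaussians and do not optimize their time or space.

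An $\epsilon$-local protocol, run with its transcript as the state, is $(\epsilon,0,Q)$-rollback private for every $Q$. The main result of this section is a converse.

**Theorem 3.1.** *Let $\mathcal A$ be $(\epsilon,\delta,Q)$-rollback private with a finite set of outputs. There is an $8\epsilon$-local protocol $\mathcal P$ such that, for every $x\in X^n$,*
$$d_{\mathrm{TV}}(\mathcal A(x),\mathcal P(x))\le\gamma:=3e^{2\epsilon}\sqrt{mn^3/Q}+2n\delta.$$

We do not know whether $mn^3$ is optimal. Theorem 4.1 shows that nearly $n^2$ runs are needed when $m=n$, and Appendix A shows that $m$ cannot be removed.

The idea is that a real record can move the state no further than a choice among a few children made from filler records. We first make this precise.

A *preparation* is an adversary strategy that does not call the victim and ends by selecting a state $s$ of depth less than $n$. A *probe* is a randomized procedure that may depend on the view of the preparation. Given a child $s'$ of $s$, it makes runs from $s'$ or $s$ and returns a score in $[0,1]$. Conditioned on the history, including the hidden states, repeated probes of $s'$ are i.i.d. Let $V(s')$ be their mean.

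Fix a record $a$ and a distribution $\nu$ on $X$. Let $s^a$ be a child of $s$ made with $a$, and let $s^1,s^2,\dots$ be children made with independent records from $\nu$. Let $\hat V_i$ be the average of $q$ probes of $s^i$, and put $g_L=\mathbb E\max_{i\le L}\hat V_i$. All expectations include the preparation.

**Lemma 3.1.** *Suppose that $\mathcal A$ is $(\epsilon,\delta,Q)$-rollback private, and that the preparation and $(L+1)q$ probes use at most $Q$ runs in total. Then*
$$\mathbb EV(s^a)-\mathbb EV(s^1)\le(1-e^{-\epsilon})(g_L-g_1)+\theta(g_{L+1}-g_L)+2\delta.\tag{1}$$
*In particular, the case $L=1$ gives*
$$\mathbb EV(s^a)-\mathbb EV(s^1)\le\frac\theta2\,\mathbb E|V(s^1)-V(s^2)|+\frac{\theta}{\sqrt{8q}}+2\delta.\tag{2}$$

*Proof.* After the preparation, the adversary lets the victim create a child of $s$ and averages $q$ probes of it to get $\hat V_0$. It also creates and probes $s^1,\dots,s^L$, and computes $W=\hat V_0-\max_{1\le i\le L}\hat V_i\in[-1,1]$. If the victim's record is drawn from $\nu$, the positive and negative parts of $W$ satisfy
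$$\mathbb E_\nu W_+=g_{L+1}-g_L,\qquad\mathbb E_\nu W_-=(g_{L+1}-g_L)+(g_L-g_1).$$
If she holds $a$, then privacy, averaged over $\nu$, gives
$$\mathbb EV(s^a)-g_L=\mathbb E_aW\le e^\epsilon\,\mathbb E_\nu W_+-e^{-\epsilon}\,\mathbb E_\nu W_-+2\delta.$$
Adding $g_L-g_1$ proves (1). For (2), note that $g_2-g_1=\frac12\mathbb E|\hat V_1-\hat V_2|$. The two estimation errors are conditionally independent and centered, each with variance at most $1/(4q)$. ∎

*Proof of Theorem 3.1.* Set
$$L=\lceil e^{2\epsilon}+e^\epsilon\rceil+1\le4e^{2\epsilon},\qquad\pi=1-e^{-2\epsilon},\qquad q=\lfloor Q/(nLm)\rfloor.$$
We may assume $q\ge1$, since otherwise $\gamma>1$.

First fix a distribution $\mu$ on databases and a utility $u(x,y)\in[0,1]$. The server simulates its own copy of $\mathcal A$, which receives no real record. It draws $s_0$ and handles user $t$ as follows.

1. It creates $L$ children of $s_{t-1}$, each with record $0$.
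2. For $a\in X$, let $\mu_{t,a}$ be the law of $x\sim\mu$ given $x_t=a$ and the earlier tables and answers. (It is arbitrary if $x_t=a$ is impossible.) An *$a$-probe* of a child draws $x'\sim\mu_{t,a}$, completes the run with $x'_{t+1},\dots,x'_n$, and scores the output $y$ by $u(x',y)$. The server applies $q$ such probes to each child and lets $\mathrm{best}(a)$ be the index of a child with the highest average.
3. It sends the table $\mathrm{best}$ to user $t$. She answers $\mathrm{best}(x_t)$ with probability $\pi$, and a uniform element of $[L]$ otherwise. The child she names becomes $s_t$.

The output is $\mathrm{Out}(s_n)$. The protocol is $8\epsilon$-local, because the likelihood ratio of any answer is at most
$$1+\frac{L\pi}{1-\pi}\le1+4e^{2\epsilon}(e^{2\epsilon}-1)=(2e^{2\epsilon}-1)^2\le e^{8\epsilon}.$$

Let $\Phi_t$ be the expected utility of completing $s_t$ with the true records $x_{t+1},\dots,x_n$. Then $\Phi_0$ is the utility of $\mathcal A$ and $\Phi_n$ is that of the protocol.

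The server learns about $x$ only through the answers. Hence, given $x_t=a$ and everything the server holds before or after step $t$, including the simulated states, $x$ has law $\mu_{t,a}$. Condition on $x_t=a$ and let $V$ be the mean of an $a$-probe. The conditional values of $\Phi_{t-1}$ and $\Phi_t$ are then $\mathbb EV(s^a)$ and $\mathbb EV(s_t)$.

The first $t-1$ steps form a preparation. An adversary can draw $x$ from $\mu$ given $x_t=a$ and play both the users and the server, since the server never looks inside a state. The number of runs required by Lemma 3.1 is $(t-1)Lmq+(L+1)q\le Q$.

The increments $g_{j+1}-g_j=\mathbb E(\hat V_{j+1}-\max_{i\le j}\hat V_i)_+$ are nonincreasing by exchangeability. So $g_{L+1}-g_L\le(g_L-g_1)/(L-1)$. Our choice of $L$ gives $1-e^{-\epsilon}+\theta/(L-1)\le\pi$, and (1) yields
$$\mathbb EV(s^a)\le g_1+\pi(g_L-g_1)+2\delta.$$
The quantity $g_1+\pi(g_L-g_1)$ is exactly the expected estimated score of the child that the user names. Also $\mathbb E\max_{i\le L}|\hat V_i-V(s^i)|\le\sqrt{L/(4q)}$. Averaging over $a$ and summing over $t$, with $q\ge Q/(2nLm)$, gives
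$$\Phi_0-\Phi_n\le n\big(\sqrt{L/(4q)}+2\delta\big)\le\gamma.$$

It remains to remove $\mu$ and $u$. Once its coins are fixed, the server is a rule that maps earlier answers to tables and to a final output. There are finitely many such rules. Consider the zero-sum game in which one player picks a rule $\mathcal P$, the other picks a database $x$ and a set $S$ of outputs, and the payoff is $\Pr[\mathcal A(x)\in S]-\Pr[\mathcal P(x)\in S]$. A mixed strategy over $(x,S)$ defines $\mu$ and $u(x,y)=\Pr[y\in S\mid x]$, so it has a reply with payoff at most $\gamma$. By the minimax theorem, one mixture of rules has payoff at most $\gamma$ against every $(x,S)$. This mixture is the required protocol. ∎

## 4 Rollback-Private Algorithms and Their Limits

We now turn to the three problems of [1]. In this section $n\ge3$, $Q\ge8$, $0<\epsilon\le1$ and $0<\delta\le1/n$. Thus $\theta\le2.36\epsilon$, and $\rho$ is as in Fact 2.1. *Private* means $(\epsilon,\delta,Q)$-rollback private. An algorithm has *error* $\tau\ge1$ if, on every database, with probability at least $3/4$ all of its estimates are within $\tau$ of the truth.

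The first two lower bounds follow from a lemma on testing. Let $\nu$ be a distribution on $X$, and let $P_z$ be a finite family of distributions with a random index $z$. Put $h_z=P_z-\nu$ and
$$\Delta=\mathbb E_z\|h_z\|_1,\qquad\kappa^2=\max_{\phi:X\to[-1,1]}\mathbb E_z\Big(\sum_xh_z(x)\phi(x)\Big)^2.$$
Draw the first $N\le n$ records independently, either all from $\nu$ or all from $P_z$, and set the rest to $0$. Let $p_0$ and $p_1$ be the probabilities that a given test accepts the output in the two cases, with $p_1$ averaged over $z$.

**Lemma 4.1.** *For every private algorithm, with $\eta=\theta/\sqrt Q+2\delta$,*
$$p_1^2-p_0\le N\big(\theta^2\kappa^2/2+4\Delta\eta\big).$$

*Proof.* For a state $s$, let $U(s,z)$ be the probability of acceptance when the remaining positions up to $N$ are filled from $P_z$ and the rest with $0$. Generate $s_0,\dots,s_N$ with records from $\nu$, independently of $z$, and put $Z_t=U(s_t,z)$. Then $\mathbb EZ_0^2\ge p_1^2$ and $\mathbb EZ_N^2\le p_0$. We bound the decrease of $\mathbb EZ_t^2$ in one step.

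Let $s=s_{t-1}$, $d=Z_{t-1}-\mathbb E[Z_t\mid s,z]$ and $v=\mathbb E\,\mathrm{Var}(Z_t\mid s,z)$. Then
$$\mathbb EZ_t^2\ge\mathbb EZ_{t-1}^2-2\,\mathbb E[Z_{t-1}d]+v.\tag{3}$$
For a child $s'$ of $s$, define $T_x(s')=\mathbb E_z[h_z(x)U(s,z)U(s',z)]$. Since $\sum_xh_z(x)=0$,
$$\mathbb E[Z_{t-1}d]=\sum_x\big(\mathbb ET_x(s^x)-\mathbb ET_x(s^1)\big),$$
where $s^x$ and $s^1$ are as in Lemma 3.1.

Let $w(x)=\mathbb E_z|h_z(x)|$, and ignore any $x$ with $w(x)=0$. Consider the following probe. Draw $z$ with its probability reweighted by $|h_z(x)|/w(x)$. Complete one run from $s$ and one from $s'$ as in the definition of $U$, obtaining acceptance bits $f,f'$. Return $(1+\mathrm{sign}(h_z(x))ff')/2$. The mean of this probe is $\frac12+T_x(s')/(2w(x))$. Applying (2) with $q=\lfloor Q/4\rfloor$, separately for each $x$, gives
$$\mathbb E[Z_{t-1}d]\le\frac\theta2\,\mathbb E\sum_x|T_x(s^1)-T_x(s^2)|+2\Delta\eta.$$
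Choose $\phi(x)$ to be the sign of $T_x(s^1)-T_x(s^2)$. By Cauchy–Schwarz the sum is at most $\kappa\,\big(\mathbb E_z(U(s^1,z)-U(s^2,z))^2\big)^{1/2}$, whose expectation is at most $\kappa\sqrt{2v}$. So (3) gives
$$\mathbb EZ_{t-1}^2-\mathbb EZ_t^2\le\theta\kappa\sqrt{2v}-v+4\Delta\eta\le\theta^2\kappa^2/2+4\Delta\eta.$$
Summing over $t$ proves the lemma. ∎

### 4.1 Number of Distinct Items

For this problem, composition is essentially the best defense.

**Theorem 4.1.** *Let $m\ge n$. The number of distinct records can be estimated privately with error $O(\min\{\rho\sqrt Q,\,n\})$. Every private algorithm has error $\Omega(\min\{\sqrt Q/\epsilon,\,n\})$.*

*Proof.* For the upper bound, either output $0$, or store the records and add fresh $N(0,Q\rho^2)$ noise to each output.

For the lower bound, let $N=\lfloor\min\{\sqrt Q/\epsilon,n\}/200\rfloor$ and $k=30N$. Since $\tau\ge1$, we may assume that $N$ exceeds a large constant. Identify $[k]\times\{\pm1\}$ with a set of nonzero records and let $\nu$ be uniform on it. For uniform $z\in\{\pm1\}^k$, let $P_z$ be uniform on $\{(j,z_j):j\in[k]\}$. Then $h_z(j,b)=bz_j/(2k)$, so $\Delta=1$ and $\kappa^2\le1/k$. Lemma 4.1 gives $p_1^2-p_0\le0.2$ for every test.

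By inclusion–exclusion, the expected number of distinct values among $N$ uniform draws from $K$ values lies between $N-\binom N2/K$ and $N-\binom N2/K+\binom N3/K^2$. The means for $K=2k$ and $K=k$ therefore differ by at least $\Gamma=\binom N2/(6k)=(N-1)/360$. By the Efron–Stein inequality both variances are at most $N/2$. Each count is thus within $\Gamma/4$ of its mean with probability at least $0.99$.

If $\tau<\Gamma/4$, thresholding the estimate gives a test with $p_1\ge0.74$ and $p_0\le0.26$. Then $p_1^2-p_0>0.28$, a contradiction. ∎

### 4.2 Histogram

Here there are $k\ge2$ types, and we estimate the number of records of each type. The better of the two immediate defenses is essentially optimal.

**Theorem 4.2.** *Let $r=\min\{n,Q\}$. A histogram can be computed privately with error $O(\min\{\rho\sqrt{r\log k},\,n\})$. Every private algorithm has error $\Omega(\min\{\sqrt r/\epsilon,\,n\})$.*

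*Proof.* One algorithm adds fresh $N(0,Q\rho^2)$ noise to every count at each output. Another adds $N(0,\rho^2)$ noise to every counter at each upload and keeps only the noisy counters. In the second, the view depends on the victim through a single Gaussian mechanism. Both are private by Fact 2.1. Together with the all-zero estimate, they give the upper bound.

For the lower bound, assume $p=100\tau/n\le1$, as otherwise we are done. Let $\nu$ be the point mass at $0$. Let the single alternative give type $1$ with probability $p$ and type $0$ otherwise, so that $\kappa=\Delta=2p$. The test accepts if the estimate for type $1$ exceeds $\tau$.

By Chebyshev's inequality, a binomial variable with mean at least $100\tau$ exceeds $2\tau$ with probability at least $0.989$. Hence $p_1\ge0.74$, while $p_0\le1/4$. Lemma 4.1 with $N=n$ gives
$$0.29\le2n\theta^2p^2+8np\,(\theta/\sqrt Q+2\delta).$$
It follows that $np=\Omega(\min\{\sqrt n/\epsilon,\sqrt Q/\epsilon,n\})$. ∎

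### 4.3 Heavy Hitters

The algorithm now outputs a list of at most $n$ items with estimated counts. Unlisted items have estimate $0$. Error $\tau$ thus requires that every item with count above $\tau$ be listed.

**Theorem 4.3.** *Let $m\ge16n^2$ and*
$$\tau^*=\min\big\{\sqrt Q,\ \sqrt n\,Q^{1/6},\ \sqrt{n\log m},\ n\big\}.$$
*There is a private algorithm with error $O(\tau^*\log(1/\delta)/\epsilon)$. Every private algorithm has error $\Omega(\tau^*/\log n)$.*

The second term is the smallest when $n^{3/2}<Q<\min\{n,\log m\}^3$. It matters only for items longer than about $\sqrt n$ bits, or when the guarantee must not depend on the domain. For example, take $Q=n^2$ and $\log m\ge n$. Composition and local privacy then both give error of order $n$, whereas the optimum is about $n^{5/6}$.

For the first two terms we may assume $Q\le n^3$. Put $\lambda=4\sqrt{\ln(8nQ/\delta)}$. The algorithm has parameters $\rho_0$ and $\sigma$.

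1. For every item $a$, keep its count $c(a)$ and a noise value $G(a)$, both initially $0$.
2. At each upload, increment the count of the uploaded item. Add an independent $N(0,\rho_0^2)$ variable to every $G(a)$.
3. At each output, draw a fresh $\xi(a)\sim N(0,\sigma^2)$ for every item. List $a$ with the estimate $c(a)+G(a)+\xi(a)$ if $c(a)\ge1$ and this estimate exceeds $3\lambda\sigma$.

For the first term we take $\rho_0=0$ and $\sigma=\rho\sqrt Q$. For the second we take
$$\rho_0=\rho,\qquad\sigma=4\rho\sqrt n\,Q^{1/6}.$$

The condition $c(a)\ge1$ makes the error independent of $m$, but it is not private by itself. An adversary who steers $G(a)$ above the threshold, without uploading $a$, can test whether the victim holds $a$. In the second setting the fresh noise is too small to hide the victim from $Q$ runs. Its purpose is to make steering slow.

To analyze steering, consider a tree grown by $Q$ adaptive runs. Each new edge gets an independent hidden $N(0,\rho^2)$ weight. A run returns the total weight $G$ of its root-to-leaf path plus fresh $N(0,\sigma^2)$ noise.

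**Lemma 4.2.** *Let $Q\le n^3$ and $\sigma=4\rho\sqrt n\,Q^{1/6}$. For every adversary, with probability at least $1-2(nQ)^{3/2}e^{-\lambda^2/8}$, every leaf has $|G|\le2\lambda\sigma$.*

*Proof.* Put $B=Q^{1/3}$, $b=\lceil n/B\rceil$, $q=\lceil B^2\rceil$ and $h=\lambda\rho\sqrt b$. Then $4bq\rho^2\le\sigma^2$.

A run *passes through* an edge if the edge lies on its root-to-leaf path. The *cap* of an edge $e$ consists of $e$ and its descendant edges in the next $b-1$ levels. Call $e$ *bad* if one of the first $q$ runs through $e$ contains a segment that starts with $e$, has at most $b$ edges, and has weight exceeding $h$ in absolute value.

Fix $i$ and let $e$ be the $i$th edge created, if it exists. Stop the game after the $q$th run through $e$. We compare two modified games.

In Game 1, the total contribution of the cap to each answer is clipped to $[-h,h]$. This changes nothing until $e$ is bad, so $e$ is bad with the same probability as in the real game.

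In Game 0, the contribution of the cap is omitted. The shape of the tree then does not depend on the weights in the cap. A union bound over at most $bq$ segments gives $\Pr_0[e\text{ is bad}]\le2bq\,e^{-\lambda^2/2}$.

On the joint space of coins, weights and answers, the likelihood ratio of Game 1 to Game 0 is
$$\Lambda=\prod_j\exp\Big(\frac{c_j\xi_j}{\sigma^2}-\frac{c_j^2}{2\sigma^2}\Big).$$
Here $j$ ranges over at most $q$ runs through $e$, $\xi_j$ is the fresh noise in Game 0, and $c_j\in[-h,h]$ is the clipped contribution. Each $c_j$ is determined before $\xi_j$ is drawn, so $\mathbb E_0\Lambda^2\le e^{qh^2/\sigma^2}\le e^{\lambda^2/4}$. By Cauchy–Schwarz,
$$\Pr[e\text{ is bad}]\le\sqrt{2bq}\,e^{-\lambda^2/8}.$$
There are at most $nQ$ edges, and $bq\le nQ$. So with the stated probability no edge is bad.

Suppose that no edge is bad, and fix a leaf. Cut its path greedily into segments, starting from the root. A segment that starts with $e$ continues as long as it has at most $b$ edges and lies on one of the first $q$ runs through $e$. Each segment has absolute weight at most $h$.

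At most $n/b$ segments have length $b$. If a shorter segment is not the last, its next edge lies on a later run through $e$, and so the first $q$ runs through $e$ all leave the path within that segment or at its end. A run leaves the path only once, so there are at most $Q/q$ such segments. Therefore
$$|G|\le(n/b+Q/q+1)\,h\le3B\lambda\rho\sqrt{2n/B}\le2\lambda\sigma.\qquad∎$$

*Proof of the upper bound in Theorem 4.3.* Fix the victim's two possible records $a,a'$. Let the *ideal* algorithm omit the condition $c\ge1$ for these two items. The other items do not depend on the victim.

The two ideal views are $(\epsilon,\delta/2)$-close by Fact 2.1. In the first setting they are post-processings of $Q$ Gaussian answers. In the second they are post-processings of the noisy increment on the victim's edge.

The real and ideal games agree unless $G+\xi>3\lambda\sigma$ for $a$ or $a'$ in some run of the ideal game. Fix the victim's record, so that the counts are known. The adversary then learns about $G(a)$ at most what it learns in Lemma 4.2, since the noise of other items is independent. The same holds for $a'$. In either setting, the games therefore differ with probability at most
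$$2\big(2(nQ)^{3/2}e^{-\lambda^2/8}+2Qe^{-\lambda^2/2}\big)\le\delta^2/8.$$
The real views are thus $(\epsilon,\ \delta/2+(1+e)\delta^2/8)$-close, and the algorithm is private.

In an honest run, absent items are never listed. Each of the at most $n$ items present has noise of variance at most $2\sigma^2$. With probability at least $3/4$, all these noises have magnitude at most $3\lambda\sigma$, and the error is at most $6\lambda\sigma$. Since $\lambda\rho=O(\log(1/\delta)/\epsilon)$, this gives the first two terms.

For the third term, use the second algorithm of Theorem 4.2 and list the $n$ largest noisy counts. If a present item is unlisted, then some absent item is listed. So the error is at most twice the largest noise, which is $O(\rho\sqrt{n\log m})$. The empty list gives the fourth term. ∎

For the lower bound we show that every accurate algorithm can be steered. Fix an item $a\ne0$, a probability $p$, and integers $B,b$ with $Bb\le n$. In the *planted* database, each of the first $Bb$ records is independently $a$ with probability $p$, and all other records are $0$. Let $U(s)$ be the probability that $a$ is listed when the run is completed from $s$ with planted records.

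A *round* starts at a state $s$ of depth at most $(B-1)b$ and grows two independent branches of $b$ zeros each. It estimates $U$ at each endpoint with $r$ runs and keeps the endpoint $s^+$ with the larger estimate. The next lemma says that this one choice compensates for all the copies of $a$ missing from the block.

**Lemma 4.3.** *Suppose that the algorithm is private, that $s$ is selected by a preparation with at most $Q/2$ runs, and that $p\theta\sqrt b\ln n\le1/18$. With $\eta'=9/\sqrt Q+2\delta$,*
$$\mathbb EU(s^+)\ge\mathbb EU(s)-\frac1{9n}-2pb\eta'-\frac1{\sqrt{2r}}.$$

*Proof.* Let $s=v_0,v_1,\dots,v_b$ be one branch. Given $v_{j-1}$, let $\mu_j^0$ and $\mu_j^a$ be the means of $U$ at a child made with $0$ and with $a$. Put $d_j=\mu^a_j-\mu^0_j$ and $D_j=U(v_j)-\mu_j^0$. The $D_j$ are martingale differences, and $U(v_{j-1})=\mu_j^0+pd_j$. Hence
$$U(v_b)=U(s)+M-p\sum_jd_j,\qquad\text{where }M=\sum_jD_j.\tag{4}$$
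Let $R=p\sum_j\mathbb E|d_j|$. Let $g=\frac12\mathbb E|U(v_b)-U(v_b')|$, where primes denote the other branch. We will show that the loss $R$ is not much larger than the gain $g$.

To bound $\mathbb E|d_j|$, extend the preparation to $v_{j-1}$ and let $q=\lfloor Q/8\rfloor$. Use $q$ runs for each of $\mu_j^0$ and $\mu_j^a$ to get an estimate $\hat d_j$ with $\mathbb E|\hat d_j-d_j|\le1/\sqrt{2q}$. Taking $\mathrm{sign}(0)=1$, we have
$$|d_j|\le\mathrm{sign}(\hat d_j)\,d_j+2|\hat d_j-d_j|.$$
Apply (2), with $\nu$ the point mass at $0$, to the one-run probe whose mean is $U$ if $\hat d_j\ge0$ and $1-U$ otherwise. This needs at most $Q/2+4q\le Q$ runs, and gives
$$\mathbb E|d_j|\le\theta\,\mathbb E|D_j|+\frac{\theta}{\sqrt{8q}}+\frac2{\sqrt{2q}}+2\delta\le\theta\,\mathbb E|D_j|+\eta'.$$

Let $S=(\sum_jD_j^2)^{1/2}\le\sqrt n$. Integrating Fact 2.2 over $y\in[1/n,\sqrt n]$ gives $\mathbb ES\le1/n+4.5\ln n\cdot\mathbb E|M|$. Given $s$, the variable $M'$ is centered and independent of $M$. By Jensen's inequality and (4),
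$$\mathbb E|M|\le\mathbb E|M-M'|\le2g+2R.$$
Since $\sum_j|D_j|\le\sqrt b\,S$, these bounds combine to
$$R\le p\theta\sqrt b\Big(\frac1n+9(g+R)\ln n\Big)+pb\eta'\le\frac1{18n}+\frac{g+R}2+pb\eta'.$$
Thus $R\le g+1/(9n)+2pb\eta'$.

By (4), the better endpoint has expected value $\mathbb EU(v_b)+g\ge\mathbb EU(s)-R+g$. Choosing by the estimates loses at most the absolute difference of the two estimation errors, whose mean is at most $1/\sqrt{2r}$. ∎

*Proof of the lower bound in Theorem 4.3.* Since $\tau\ge1$, we may assume $Q\ge164$. Lists have at most $n$ items, so some $a\ne0$ is listed with probability at most $n/(m-1)$ on the all-zero database. Fix this $a$ and set
$$B=\Big\lfloor\min\big\{(Q/164)^{1/3},\ \tfrac13\log_2m,\ n\big\}\Big\rfloor,\qquad b=\lfloor n/B\rfloor,\qquad r=41B^2,$$
$$p=\min\Big\{1,\ \frac1{18\theta\sqrt b\ln n},\ \frac1{18n\eta'}\Big\}.$$
Perform $B$ successive rounds from $s_0$, ending at $s^*$. They use $82B^3\le Q/2$ runs, so Lemma 4.3 applies to each. Each of its three loss terms sums to at most $1/9$, and so
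$$\mathbb EU(s^*)\ge\mathbb EU(s_0)-1/3.$$

A round keeps one of two branches of zeros. By induction, the law of $s^*$ is at most $2^B$ times the law of the state after $Bb$ zeros in an honest run. All planted records beyond depth $Bb$ are zeros. Using $m\ge16n^2$, we get
$$\mathbb EU(s^*)\le\frac{2^Bn}{m-1}\le\frac14.$$
Therefore $a$ is listed on the planted database with probability at most $7/12$.

If $pBb\ge100\tau$, the binomial estimate in the proof of Theorem 4.2 shows that $a$ is listed with probability at least $0.74$. This is a contradiction, so
$$\tau>\frac{pBb}{100}\ge\frac{pn}{200}=\Omega\Big(\min\Big\{n,\ \frac{\sqrt{nB}}{\ln n},\ \sqrt Q\Big\}\Big)=\Omega\Big(\frac{\tau^*}{\log n}\Big).\qquad∎$$

## A Very Large Domains

We show that Theorem 3.1 must depend on the domain size. In the *lookup problem* the users form three consecutive groups of equal size. Everyone in the first and third groups holds the same index $i\in[M]$. Everyone in the second holds the same table $w\in\{0,1\}^M$. The goal is to output $w_i$. Privacy is required for arbitrary records, and a record of the wrong kind is replaced by a default.

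**Theorem A.1.** *Let $\epsilon\le1$ and let $\ell\ge2$ be an integer. For some $n=O(\ell\log\ell/\epsilon^2)$ and every $M$, there is an algorithm that solves the lookup problem with probability at least $3/4$ and is $(\epsilon,\,2(nQ)^22^{-\ell},\,Q)$-rollback private for all $Q$. On uniform $(i,w)$, every $\epsilon'$-local protocol succeeds with probability at most $\frac12+e^{\epsilon'n}/\sqrt M$.*

For constant $\epsilon$, the algorithm withstands $2^{\Omega(n/\log n)}$ runs with negligible $\delta$. For large $M$, no local protocol simulates it.

*Proof.* The initial state contains a uniformly random function $H:[M]\to\{0,1\}^\ell$. To *randomize* a bit means to flip it with probability $1/(1+e^\epsilon)$. From each upload, only the following randomized bits are kept.

1. The first group is divided evenly among the $\ell$ bit positions. For a user with index $i$, randomize her assigned bit of $H(i)$. Majority votes give a string $\hat h$.
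2. For each user in the second group, randomize every entry of her table independently. Majority votes give a table $\hat w$.
3. For a user in the third group with index $i$, randomize $\hat w_i$ if $H(i)=\hat h$, and randomize $0$ otherwise. Output the majority of these bits.

Only $\ell+2$ majority votes affect correctness, so accuracy follows from Hoeffding's inequality.

A victim in the first or third group affects the state through one randomized bit. Now consider a victim in the second group. Modify the game so that it halts when two distinct uploaded indices collide under $H$. Sampling $H$ lazily shows that this happens with probability at most $(nQ)^22^{-\ell-1}$.

All states below the victim's edge share the same $\hat h$. So in the modified game at most one entry of her randomized table is ever consulted, and its position is determined before that table has had any effect. The modified views are therefore $(\epsilon,0)$-close. Returning to the real game costs at most $1+e^\epsilon\le4$ times the collision probability.

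For the lower bound, fix the public coins. The probability of a transcript $T$ factors as $P_0(T)\,\alpha_T(i)\,\beta_T(w)$, where $P_0$ is the law of the transcript on one fixed input and $\|\alpha_T\|_\infty\|\beta_T\|_\infty\le e^{\epsilon'n}$. By Cauchy–Schwarz,
$$\big|\mathbb E_{i,w}[(-1)^{w_i}\alpha_T(i)\beta_T(w)]\big|\le\|\beta_T\|_\infty\Big(\mathbb E_w\big(\mathbb E_i(-1)^{w_i}\alpha_T(i)\big)^2\Big)^{1/2}\le\frac{e^{\epsilon'n}}{\sqrt M}.$$
Averaging over $T\sim P_0$ bounds the correlation between the output and $w_i$ by the same quantity. ∎
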